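# Mixed Strategies for Zero-Sum Differential Games Beyond the Square-Root Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the players of a zero-sum differential game (ZSDG) randomize and hold each action for a time of at most $\bar\pi$, the value can shift by an amount of order $\sqrt{\bar\pi}$. Xu, Xi and He model this effect by a surrogate stochastic differential game (SDG), but their performance bounds contain five terms that are not estimated. We show that, for every diffusion design proportional to the delay, their surrogate can err by order $\sqrt{\bar\pi}$. We then construct a surrogate whose clock diffuses together with the state. For all Lipschitz games and all commitment patterns, its value error and the suboptimality gaps of the resulting strategies are $o(\sqrt{\bar\pi})$, uniformly and with no residual terms. No smoothness, convexity or nondegeneracy is assumed. For this surrogate, no exponent larger than $1/2$ is valid in all control dimensions.

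## I. Introduction

A ZSDG that violates Isaacs' condition may have no value in pure strategies. A value is restored if the players draw actions at random at the points of a partition $\pi$ and hold them in between. As the mesh $\bar\pi$ vanishes, this value $V^\pi$ converges to the solution of a first-order Hamilton–Jacobi–Isaacs (HJI) equation [2], [3].

For positive $\bar\pi$, randomization makes the state fluctuate. Xu, Xi and He [1] therefore solve an SDG with noise covariance of order $\bar\pi$ and sample from its optimal controls. Their performance theorem [1, Thm. 6] states the bounds
$$\text{value error}\le\max\{\epsilon_1,\epsilon_2\}+O(\bar\pi),\qquad \text{each gap}\le\epsilon_3+\max\{\epsilon_4,\epsilon_5\}+O(\bar\pi),$$
where the $\epsilon_i$ measure the effect of holding the surrogate's controls constant over each stage.

### A. Motivations

Since the $\epsilon_i$ are not estimated in [1], these bounds give no rate. Classical methods give order $\sqrt{\bar\pi}$, but they already do so for the first-order equation, which ignores the delay. To certify that a surrogate captures the effect of the delay, one needs an error of smaller order.

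### B. Challenges

First, the natural covariances each have a defect. The centered covariance of the velocity is not bilinear in the mixed actions, so Isaacs' condition can fail. The uncentered second moment used in [1] is bilinear, but it adds noise to deterministic motion.

Second, the value functions are only Lipschitz, and the HJI equation is degenerate and nonconvex. Taylor expansion of the solution is therefore unavailable.

Third, fluctuations of size $\sqrt{\bar\pi}$ must be resolved in the presence of a controlled drift of size one, which can jump with the gradient of the value.

### C. Contributions

- **(Surrogate)** We let the clock diffuse. The Hamiltonian remains a matrix game, and the spurious noise becomes a change of time (Section IV).
- **(Certification)** The value error and both suboptimality gaps are $o(\sqrt{\bar\pi})$ for every game admitted in [1] (Theorem 2).
- **(Sharpness)** The surrogates of [1], and the first-order equation, err by at least $c\sqrt{\bar\pi}$ on a game with two actions per player (Theorem 3). Our own surrogate can err by $c\,\bar\pi^{1/2+1/(2m)}$ when the controls have dimension $m$ (Theorem 4).

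Sections II and III give the background. Section IV presents the construction, and Section V the lower bounds. Proofs are in the appendices.

## II. Related Works

Convergence of $V^\pi$ is proved in [2], [3], and approximately optimal mixed strategies are constructed in [4]. Square-root error estimates for monotone approximations of first-order equations go back to [5], [6]. Averboukh [8] uses extremal shift [7] to transfer strategies between two stochastic games. His bound involves the square root of the *sum* of their noise intensities, so it does not improve when the noises match.

Expanding a recursion to second order is the idea behind modified equations [9], [10]. It is applied to Bellman equations in [11], [12], where the estimates rely on regularity of the approximating solution. We know of no earlier $o(\sqrt{\bar\pi})$ diffusion approximation for general Lipschitz games.

We take the control grids and the bilinear Hamiltonian from [1], but do not use its weak approximation theorem. Our proof uses the viscosity calculus of [13], half-relaxed limits [14] and perturbed test functions [15]. Its central step is a chain rule for values of mixed games, in the spirit of conservative fields [16], [17].

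## III. Preliminaries and Problem Formulation

### A. Preliminaries

**Notations.** Let $\pi=\{0=t_0<\dots<t_{|\pi|}=T\}$, $\delta_k=t_k-t_{k-1}$ and $\bar\pi=\max_k\delta_k$. For a continuous payoff $G(u,v)$ on compact sets, $G(\mu,\nu)$ is its integral against $\mu\otimes\nu$, and $\operatorname{val}G=\min_\mu\max_\nu G(\mu,\nu)$.

A pair $(\mu,\nu)$ is an *$\eta$-saddle* if $\max_vG(\mu,v)-\min_uG(u,\nu)\le\eta$. If $(\mu,\nu)$ and $(\mu',\nu')$ are $\eta$-saddles of $G$ and $G'$, the definition gives (cf. [18])
$$(G'-G)(\mu',\nu)-2\eta\le\operatorname{val}G'-\operatorname{val}G\le(G'-G)(\mu,\nu')+2\eta.\tag{1}$$

**Viscosity tools.** Subsolutions satisfy the inequality "$\ge0$" on superjets. Besides Perron's method [13, Sec. 4], we use two facts.

**(V1)** [13, Thm. 3.2] Let $W$ and $-W'$ be upper semicontinuous and $\Psi\in C^2$. Suppose $W(z)-W'(z')-\Psi(z,z')$ has a finite local maximum. Then at that point, for each $\eta>0$, there are a limiting superjet $(D_z\Psi,X)$ of $W$ and a limiting subjet $(-D_{z'}\Psi,X')$ of $W'$ with $\operatorname{diag}(X,-X')\preceq D^2\Psi+\eta I$.

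**(V2)** [13, Appendix], [19, Thm. 13.51] At almost every point, a semiconvex function has a second-order expansion and its gradient is differentiable relative to its domain (Alexandrov). Near a strict local maximum, the local maximizers of its small linear perturbations form a set of positive measure (Jensen). A superjet of a sup-convolution is a superjet of the original function at the maximizing point.

### B. Zero-Sum Differential Game

**Dynamics and cost.** Player 1 minimizes and player 2 maximizes
$$J=\mathbb E\Big[\int_0^Th(t,x,u,v)\,dt+g(x(T))\Big],\qquad \dot x=f(t,x,u,v),\quad x(0)=x_0\in\mathbb R^d.$$

**Assumption 1.** For some $L\ge1$, the action sets $U,V\subset[-L,L]^m$ are compact, $f$ and $h$ are bounded by $L$, and $f,h,g$ are $L$-Lipschitz in all variables.

**Information and commitment pattern.** As in [1], at time $t_{k-1}$ both players know the past play. They draw actions with fresh independent seeds and hold them until $t_k$. The value $V^\pi(x_0)$ exists [1], [3].

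We extend $f,h$ to $t<0$ by their values at $t=0$, and assume $\bar\pi\le1/(6L^2)$. Constants $C$ in the upper bounds of Section IV depend only on $d,m,L,T$.

### C. Problems of Interest

We seek a second-order HJI equation whose solution approximates $V^\pi$ within $o(\sqrt{\bar\pi})$. We also seek strategies, built from that solution, that are optimal to the same accuracy against every opponent.

## IV. A Surrogate Game with a Diffusing Clock

### Step 1: Design the SDG

Choose finite grids $\{u_i\}\subset U$ and $\{v_j\}\subset V$ with covering radii at most $\Delta$. The surrogate's controls are probability vectors $\mu,\nu$ on these grids. Put $f_{ij}=f(\tau,X,u_i,v_j)$ and $\tilde f=\sum\mu_i\nu_jf_{ij}$. With independent Brownian motions $B,B^{ij}$, the clock $\tau$ and state $X$ follow
$$d\tau=ds+\sqrt\delta\,dB,\qquad dX=\tilde f\,d\tau+\sqrt\delta\sum_{i,j}\sqrt{\mu_i\nu_j}\,(f_{ij}-\tilde f)\,dB^{ij}.$$
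Here $\delta=\delta_k$ between the first visits of $\tau$ to $t_{k-1}$ and to $t_k$. The running cost is the mean of $h$, and $g(X)$ is paid when $\tau$ first reaches $T$.

Write $z=(t,x)$ and $F=(1,f)$. The covariance rate of $(\tau,X)$ is $\delta\sum\mu_i\nu_jF_{ij}F_{ij}^\top$, which is bilinear. The HJI operator is therefore the value of a matrix game on the grids:
$$\mathcal H_\delta[W]=\operatorname{val}\big[h+\mathcal L_\delta W\big],\qquad \mathcal L_\delta W=F\cdot D_zW+\tfrac\delta2F^\top D_z^2W\,F.\tag{2}$$

### Step 2: Solve the SDG

**Proposition 1.** *For Lipschitz $\phi$, the problem $\mathcal H_{\delta_k}[W]=0$ on $\{t<t_k\}$, $W(t_k,\cdot)=\phi$, has a unique viscosity solution of at most linear growth. If $K\ge\max\{L,\operatorname{Lip}\phi\}$, then $\operatorname{Lip}W(t,\cdot)\le Ke^{\lambda(t_k-t)}$ with $\lambda=2L+4$.*

*Proof.* See Appendix A.

Set $\tilde S_k\phi=W(t_{k-1},\cdot)$. We define the surrogate value through these equations:
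$$\tilde V_{|\pi|}=g,\qquad \tilde V_{k-1}=\tilde S_k\tilde V_k.$$
For equispaced $\pi$, this amounts to solving one equation on $\{t<T\}$.

The corresponding operator of the original game, restricted to the grids, is
$$S_k\phi(x)=\operatorname{val}\Big[\int_{t_{k-1}}^{t_k}h\,dt+\phi(x(t_k))\Big],\qquad x(t_{k-1})=x.\tag{3}$$
By Gronwall's inequality it obeys the same Lipschitz estimate.

### Step 3: Compare the Games over Many Stages

A *frozen model* consists of compact action sets in $[-L,L]^m$, an $L$-Lipschitz velocity $f(u,v)$ bounded by $L$, and an arbitrary continuous running cost $A(u,v)$. For $s\in(0,1]$, let $S_s$ and $\tilde S_s$ be its two operators for a stage of length $s$.

**Theorem 1 (Local comparison).** *There is a bounded function $\vartheta\ge0$, depending only on $d,m,L$, with $\vartheta(R)\to0$ as $R\to\infty$, such that the following holds in every frozen model. Let $P,Q\in\{S,\tilde S\}$, $s_i\in(0,1]$ and $\ell=s_1+\dots+s_n\ge R$. If Lipschitz functions satisfy $\phi(x)-\phi'(x')\le\frac12|x-x'|^2$ for all $x,x'$, then*
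$$P_{s_1}\cdots P_{s_n}\phi(x)-Q_{s_1}\cdots Q_{s_n}\phi'(x')\le\tfrac12|x-x'|^2+\vartheta(R)\,\ell .$$

*Proof.* See Appendix B.

Boundedness of $\vartheta$ corresponds to the classical square-root estimate. The improvement comes from its decay.

### Step 4: Design Mixed Strategies

For $\varepsilon>0$ put
$$\underline V_k(x)=\min_{y}\Big\{\tilde V_k(y)+\frac{|x-y|^2}{2\varepsilon}\Big\},\qquad \overline V_k(x)=\max_{y}\Big\{\tilde V_k(y)-\frac{|x-y|^2}{2\varepsilon}\Big\}.$$

**Algorithm 1.** Fix $R\ge1$ with $R\bar\pi\le T$.

1. Group consecutive stages into blocks with durations in $[R\bar\pi,3R\bar\pi]$.
2. At stage $i$ of a block ending at $t_l$, player 1 forms the matrix game (3) at the current state with $\phi=S_{i+1}\cdots S_l\underline V_l$. Player 2 uses $\overline V_l$ instead. The entries are computed by backward induction on a finite tree.
3. Each player samples from the optimal mixed action of least norm and holds the result until $t_i$.

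These selections are Borel. Call the resulting strategies $\alpha^d,\beta^d$.

### Step 5: Performance Certification

**Theorem 2 (Main result).** *Let Assumption 1 hold, and set*
$$\mathcal E=C\Big(\varepsilon+\vartheta(R)\frac{\bar\pi}{\varepsilon}+R\bar\pi+\Delta\Big).$$
*For every partition $\pi$ and every $x_0$:*

*(i) Value approximation error:* $\;|V^\pi(x_0)-\tilde V_0(x_0)|\le\mathcal E$.

*(ii) Sum of the two suboptimality gaps:* $\;\sup_\beta J(\alpha^d,\beta)-\inf_\alpha J(\alpha,\beta^d)\le2\mathcal E$.

*In particular, take $\Delta=o(\sqrt{\bar\pi})$, let $R\to\infty$ with $R\sqrt{\bar\pi}\to0$, and put $\varepsilon^2=(\vartheta(R)+1/R)\bar\pi$. Then $\mathcal E=o(\sqrt{\bar\pi})$, uniformly over partitions, initial states and games with given $d,m,L,T$.*

*Proof.* See Appendix C.

**Remark 1.** For any $\eta>0$, a fixed $R$ achieves $\mathcal E\le\eta\sqrt{\bar\pi}$ for all small $\bar\pi$. The grids may be coarser than the $\Delta=O(\bar\pi)$ required in [1]. However, $\vartheta$ comes from a compactness argument and is not explicit, and the tree in Algorithm 1 grows exponentially with the number of stages in a block.

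## V. Lower Bounds

In this section $T=1$, $\pi$ is equispaced, and the action sets are finite and serve as their own grids. The surrogate of [1] has a deterministic clock. Its drift, running cost and covariance are the means of $f$, $h$ and a design $\Sigma(t,x,u,v)$. Denote its value, in the sense of [20], by $\hat V$.

**Theorem 3 (Deterministic clock).** *Let $d=2$, $U=V=\{\pm1\}$, $f=(u,v)$ and $h=uv$. Let $\Sigma=\bar\pi\Sigma_1$, where $\Sigma_1$ is any fixed field with a bounded Lipschitz square root. There are a bounded Lipschitz $g$, a point $x_0$ and $c>0$ such that $|V^\pi(x_0)-\hat V(x_0)|\ge c\sqrt{\bar\pi}$ for all small $\bar\pi$.*

*Proof.* See Appendix D.

This covers the design $\Sigma_1=ff^\top$ recommended in [1] and the first-order equation, $\Sigma_1=0$. On this game the value bound of [1] can hold only if $\max\{\epsilon_1,\epsilon_2\}$ is at least of order $\sqrt{\bar\pi}$.

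**Theorem 4 (The exponent).** *For each $m\ge1$ there is $c>0$ such that, for every small $\bar\pi$, some game satisfying Assumption 1 with $d=L=1$ has*
$$\tilde V_0(0)-V^\pi(0)\ge c\,\bar\pi^{\frac12+\frac1{2m}}.$$

*Proof.* See Appendix E.

## VI. Conclusion

A diffusing clock captures the whole effect of order $\sqrt{\bar\pi}$ that the commitment delay has on a Lipschitz game, and it yields strategies with the same accuracy. By Theorem 4, the uniform bound cannot be improved to $O(\bar\pi^{1/2+\gamma})$ with $\gamma>0$ independent of $m$. Whether some $\gamma(d,m)>0$ works remains open.

## Appendix A. Proof of Proposition 1 and One-Stage Estimates

Fix a terminal time $b$, a center $z_*=(t_*,x_*)$, an exponent $q\ge1$ and $\varrho\ge2qL\delta$. Put
$$N=(\varrho^2+|z-z_*|^2)^{1/2},\qquad\Lambda=e^{(b-t)/\delta}N^q.$$
Since $|F|^2\le2L^2$ and $D^2N^q\preceq q^2N^{q-2}I$,
$$\mathcal L_\delta\Lambda=e^{(b-t)/\delta}\Big(-\frac{N^q}{2\delta}+\frac\delta2F^\top D^2N^qF\Big)\le-\frac{\Lambda}{4\delta}.\tag{4}$$

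**Lemma 1.** *Let $W$ be a subsolution for data $(f,h)$ and $W'$ a supersolution for data $(f',h')$, semicontinuous on $\{t\le b\}$, with $W,-W'\le C(1+|z|)$. Let $\psi(t,x,x')\ge0$ be $C^2$ and satisfy, for all actions,*
$$h(t,x)-h'(t,x')+G\cdot D\psi+\tfrac\delta2G^\top D^2\psi\,G\le0,\qquad G=(1,f(t,x),f'(t,x')).\tag{5}$$
*If $W(t,x)-W'(t,x')\le\psi(t,x,x')$ at $t=b$, the same holds for all $t\le b$.*

*Proof.* Suppose not, and take $q=6$. For small $\eta>0$, the function
$$W(z)-W'(z')-\psi(t,x,x')-\eta\Lambda(z)-\eta\Lambda(z')-n|t-t'|^2$$
has a maximum bounded below by a positive constant and attained in a compact set, both independent of $n$. As $n\to\infty$, $t-t'\to0$ and the maximizers stay away from $t=b$.

Apply (V1) and test the matrix inequality on $(F(z),F'(z'))$. The last penalty contributes nothing, since both vectors have first component $1$. Subtracting the viscosity inequalities and using (1), (4) and (5) gives $0\le-\eta\Lambda(z)/(4\delta)+O(|t-t'|)$, which is false for large $n$. ∎

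*Proof of Proposition 1.* Take equal data and $\psi=Ke^{\lambda(b-t)}(|x-x'|^2+\eta^2)^{1/2}$. Since $\delta\lambda\le1$ and $\delta L^2\le2$, the left side of (5) is at most
$$\psi\,\big(1-\lambda+\tfrac\delta2\lambda^2+L+\tfrac\delta2L^2\big)\le0.$$
Letting $\eta\to0$ gives comparison and the Lipschitz bound.

Let $\phi_\eta$ be a mollification of $\phi$ at scale $\eta$. For large $C_\eta$, the functions $\phi_\eta\pm(K\eta+C_\eta(b-t))$ are upper and lower barriers. Perron's method then gives a solution attaining the terminal data. ∎

For frozen models the same proof works with $\lambda=0$, for any step length and any $A$.

**Lemma 2 (Freezing).** *Let $P\in\{S,\tilde S\}$, $k<l$ and $D=t_l-t_k$. Let $P^\circ$ be the operator with $f,h$ frozen at $z_*=(t_k,x_*)$. If $\operatorname{Lip}\phi\le Le^{\lambda T}$, then*
$$|P_{k+1}\cdots P_l\phi-P^\circ_{k+1}\cdots P^\circ_l\phi|(x)\le CD\,(D+|x-x_*|).$$

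*Proof.* Take $q=1$ and $\varrho=2LD$. All iterates are $K$-Lipschitz for some $K\le C$. We claim that
$$|\phi-\phi'|\le\kappa N(t_i,\cdot)\ \Longrightarrow\ |P_i\phi-P_i^\circ\phi'|\le\big[\kappa(1+C\delta_i/\varrho)+C\delta_i\big]N(t_{i-1},\cdot).$$
For $S$ this holds because the endpoints and running costs of the two games differ by at most $C\delta_iN$.

For $\tilde S$, apply Lemma 1 with $b=t_i$, $\delta=\delta_i$ and
$$\psi=K\big(|x-x'|^2+\delta^2N^2\big)^{1/2}+C\delta\Lambda+\kappa\big(N+C(b-t)\big),$$
where $N$ and $\Lambda$ are evaluated at the variable of the unfrozen equation.

To check (5), note that the square root is the norm of an affine map. This norm is at least $\delta N$, and the map's derivative along $G$ has norm at most $CN$. So the first term and $h-h'$ contribute at most $CN$, which the second term absorbs by (4). The third term contributes a nonpositive amount.

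Iterating the claim from $\kappa=0$ gives $\kappa\le CD$. ∎

**Lemma 3 (Consistency).** *In a frozen model, let $\varphi(t,x)$ be a polynomial of degree at most $4$, and let $\phi\le\varphi(t_*+s,\cdot)$ be Lipschitz. Suppose that, for some $\kappa>0$,*
$$\mathcal H_s[\varphi](z)\le\theta+\kappa(1+|z-z_*|^4)\ \text{ for all }z,\qquad |D^3\varphi|\le\kappa\ \text{ on }\{|z-z_*|\le2L\}.$$
*Then $P_s\phi(x_*)\le\varphi(z_*)+s(\theta+C\kappa)$ for $P\in\{S,\tilde S\}$. The symmetric lower bound also holds.*

*Proof.* For $S$, use Taylor's formula. For $\tilde S$, take $b=t_*+s$, $q=6$ and $\varrho=12L$. By (4), the function $\varphi+\theta(b-t)+5\kappa s\Lambda$ is a smooth strict supersolution. It dominates the solution at $t=b$ and at infinity, hence everywhere. Evaluate it at $z_*$. ∎

As a consequence, if $\Theta\in C^2$ and $\|D^2\Theta\|\le K$, then in any frozen model
$$\phi(x)-\phi'(x')\le\Theta(x-x')\ \ \forall x,x'\quad\Longrightarrow\quad P_s\phi(x)-Q_s\phi'(x')\le\Theta(x-x')+CKs.\tag{6}$$
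Indeed, fix $x,x'$ and let $p=D\Theta(x-x')$. By Taylor's formula, some constant $\beta$ satisfies
$$\phi(x+\xi)-p\cdot\xi-K|\xi|^2\le\beta\le\phi'(x'+\xi')-p\cdot\xi'+K|\xi'|^2+\Theta(x-x')$$
for all $\xi,\xi'$. Apply Lemma 3 to both sides with $\theta=\operatorname{val}[A+p\cdot f]$.

## Appendix B. Proof of Theorem 1

Frozen operators commute with translations and with adding constants. Subtracting $p\cdot x$ from the functions replaces $A$ by $A+p\cdot f$. Adding a constant to $A$ shifts both evolutions equally.

We first treat the case where the optimal drift is almost constant in the directions in which the comparison kernel is curved. We then reduce Theorem 1 to that case. Subsequences are taken without relabeling, and constants in the two contradiction arguments are independent of $j$.

**Lemma 4.** *Consider frozen models $(A_j,f_j)$ with $\operatorname{val}A_j=0$, and partitions of $[0,\ell_j]$ with steps at most $1$, where $\ell_j\to\infty$. Let $s_j(t)$ be the length of the step containing $t$. Let $Y_j,Z_j$ evolve backward from Lipschitz data under $P,Q$, with $Y_j(0,0)=Z_j(0,0)=0$.*

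*Let $\Pi$ be an orthogonal projection, $c\in\operatorname{range}\Pi$, $a>0$, and $\gamma_j>0$ with $\gamma_j\ell_j^5\to0$. The following cannot all hold.*

*(a) For every continuous payoff $G$ and $\xi\in\mathbb R^d$ with $\|G\|_\infty+|\xi|\le1/\gamma_j$,*
$$\big|\operatorname{val}[A_j+G+\xi\cdot(\Pi f_j-c)]-\operatorname{val}[A_j+G]\big|\le\gamma_j|\xi|.$$

*(b) There is a probability measure $\omega$ on $[0,1]$ such that $\int_0^\sigma\chi(s_j(\ell_j\tau))\,d\tau\to\sigma\int\chi\,d\omega$ for all continuous $\chi$ and $\sigma\in[0,1]$.*

*(c) For some $K$, uniformly in $x,x'$,*
$$Y_j(\ell_j,x)-Z_j(\ell_j,x')\le-a\ell_j+K|\Pi(x-x')|^2+\gamma_j|x-x'|^4+o(\ell_j).$$

*Proof.* Assume (a)–(c) and write $\ell=\ell_j$. Prepend a copy of the partition and continue both evolutions to $[-\ell,0]$. Introduce coordinates $\hat z=(\sigma,y)$ by
$$t=\ell\sigma,\qquad x=ct+\sqrt\ell\,\Pi y+\ell\,\Pi^\perp y,$$
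and put $\hat Y_j=Y_j/\ell$, $\hat Z_j=Z_j/\ell$. Define
$$\Gamma_j(p,M)=\operatorname{val}\big[A_j+p\cdot\Pi^\perp f_j+\tfrac12(\Pi f_j-c)^\top M(\Pi f_j-c)\big].$$
These functions are equi-Lipschitz, nondecreasing in $M$, and zero at the origin. We may assume $\Gamma_j\to\Gamma$ locally uniformly. Set $\bar\Gamma(p,M)=\int\Gamma(p,sM)\,\omega(ds)$.

*Step 1: Consistency.* Let $\psi(\hat z)$ be a polynomial of degree at most $4$, and let $\varphi(z)=\ell\psi(\hat z)$. Then
$$\begin{aligned}\mathcal L_s\varphi={}&\psi_\sigma+\psi_y\cdot\Pi^\perp f_j+\tfrac s2(\Pi f_j-c)^\top\psi_{yy}(\Pi f_j-c)\\&+\sqrt\ell\,\psi_y\cdot(\Pi f_j-c)+O(\ell^{-1/2}|D^2\psi|).\end{aligned}$$
If $|\hat z|\le\ell$, condition (a) removes the fourth term inside $\operatorname{val}$ at a cost $\gamma_j\sqrt\ell\,|\psi_y|$. If $|\hat z|>\ell$, that term is $O(\ell^{-1/2}|\hat z|^4)$. Hence
$$\mathcal H_s[\varphi]=\psi_\sigma+\Gamma_j(\psi_y,s\psi_{yy})+O(\ell^{-1/2})(1+|\hat z|^4).$$

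Moreover, $|\hat z-\hat z_*|\le C\ell^{-1/2}|z-z_*|$ and $|D^3\varphi|\le C\ell^{-1/2}|D^3\psi|$. So Lemma 3 applies with $\kappa=O(\ell^{-1/2})(1+|\hat z_*|^4)$. Thus, if $\hat Y_j\le\psi+\beta$ at the end of a step of length $s$, for a constant $\beta$, then at the start of that step
$$\hat Y_j\le\psi+\beta+\frac s\ell\Big[\psi_\sigma+\Gamma_j(\psi_y,s\psi_{yy})+o(1)(1+|y|^4)\Big].\tag{7}$$
The $o(1)$ is uniform over steps, over $y$, and over $\psi$ with bounded coefficients. The symmetric lower bound holds for $\hat Z_j$.

*Step 2: Bounds.* By (c), for some $K'\ge1$ and all large $j$,
$$\hat Y_j(1,y)-\hat Z_j(1,y')\le-a/2+K'|y-y'|^4.$$
Fix $y_0$ and put $\Theta(y)=1+|y-y_0|^4$. Since $|y-y'|^4\le8|y-y_0|^4+8|y'-y_0|^4$, there is a constant $\beta_j$ such that the following hold at $\sigma=1$:
$$\hat Y_j\le\beta_j-\tfrac a2+8K'\big(e^{C(1-\sigma)}\Theta-1\big),\qquad \hat Z_j\ge\beta_j-8K'\big(e^{C(1-\sigma)}\Theta-1\big).$$
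Iterating (7) with multiples of $\Theta$ extends them to all partition times, for large $j$. Evaluation at $(0,0)$ shows that $\beta_j$ is bounded. We may assume it converges for every rational $y_0$.

Let $Y$ be the upper half-relaxed limit of $\hat Y_j$, and $Z$ the lower half-relaxed limit of $\hat Z_j$. Then $Y,-Z\le C(1+|y|^4)$. Letting $y_0\to(y+y')/2$, we obtain
$$Y(0,0)\ge0\ge Z(0,0),\qquad Y(1,y)-Z(1,y')\le-a/2+K'|y-y'|^4.\tag{8}$$

*Step 3: The limit equation.* We show that $Y$ is a subsolution of
$$W_\sigma+\bar\Gamma(W_y,W_{yy})=0\quad\text{on }(-1,1)\times\mathbb R^d.$$
It suffices to consider a strict global maximum of $Y-\psi$ at $\hat z_0$, where $\psi$ is a quadratic plus a large multiple of $|\hat z-\hat z_0|^4$. Let $(p,M)=(\psi_y,\psi_{yy})(\hat z_0)$ and
$$\chi_j(\sigma)=\int_\sigma^1\big[\Gamma(p,s_j(\ell\tau)M)-\bar\Gamma(p,M)\big]d\tau .$$
By (b), $\chi_j\to0$ uniformly. So, along a subsequence, maximizers of $\hat Y_j-\psi-\chi_j$ tend to $\hat z_0$.

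Apply (7) to the step starting at such a maximizer. The increment of $\chi_j$ over that step is $\frac s\ell[\bar\Gamma(p,M)-\Gamma(p,sM)]$. Dividing by $s/\ell$ gives $0\le\psi_\sigma(\hat z_0)+\bar\Gamma(p,M)+o(1)$, as required. Symmetrically, $Z$ is a supersolution.

*Step 4: Comparison.* Let $B=e^{C'(1-\sigma)}(1+|y|^6)+(1+\sigma)^{-1}$, with $C'$ so large that
$$B_\sigma+\operatorname{Lip}(\bar\Gamma)(|B_y|+|B_{yy}|)\le-1.$$
Then $Y-\eta B$ and $Z+\eta B$ are a strict subsolution and supersolution, each with margin $\eta$. By (8), for small $\eta$ the maximum of
$$(Y-\eta B)(\sigma,y)-(Z+\eta B)(\sigma',y')-K'|y-y'|^4-n|\sigma-\sigma'|^2$$
exceeds $-a/4$, and it is attained in the interior for large $n$.

By (V1) there are limiting jets with equal first-order parts and $X\preceq X'+\eta'I$, where $\eta'>0$ is arbitrary. Monotonicity of $\bar\Gamma$ gives $2\eta\le C\eta'$, a contradiction. ∎

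*Proof of Theorem 1.* By (6), the least admissible $\vartheta(R)$ is bounded. Suppose it does not tend to zero.

*Step 1: Rescaling.* After translating and subtracting linear functions, we obtain $\theta>0$, models $(A_j,f_j)$, and evolutions $Y_j,Z_j$ under fixed $P,Q$ on partitions of $[0,r_j^2]$, with $r_j\to\infty$. The function
$$E_j(t,w)=\sup_x\big[Y_j(t,x+w)-Z_j(t,x)\big]$$
satisfies $E_j(r_j^2,w)\le\frac12|w|^2$ and $E_j(0,0)\ge\theta r_j^2$.

Continue the evolutions to $[-r_j^2,0]$ with steps at most $1$. By (6), $E_j\le\frac12|w|^2+C(r_j^2-t)$. Let $E(\tau,w)$ be the upper half-relaxed limit of $r_j^{-2}E_j(r_j^2\tau,r_jw)$, and put
$$\varphi_0=|w|^2+\frac\theta4(1-\tau)+\frac{\theta}{4(1+\tau)}.$$
Then $E-\varphi_0$ is positive at the origin and negative at $\tau=1$. It therefore has a maximum at some $\zeta_1\in(-1,1)\times\mathbb R^d$. Note that $\partial_\tau\varphi_0<0$.

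*Step 2: Limit saddle points.* Let $\mathbb K=[-L,L]^m$. Extend $f_j$ to an $L$-Lipschitz function on $\mathbb K^2$. We may assume that $f_j\to f$ uniformly, and that
$$\operatorname{val}[A_j/r_j+p\cdot f_j]-\operatorname{val}[A_j/r_j]\to H(p)$$
locally uniformly.

Consider the set of $(p,\mu,\nu,\eta)$ such that $(\mu,\nu)$ is an $\eta$-saddle of $A_j/r_j+p\cdot f_j$. These sets lie in the separable metric space $\mathbb R^d\times\mathcal P(\mathbb K)^2\times[0,\infty)$, with the weak topology on measures. So we may assume they converge in the Kuratowski sense.

Let $\mathcal S(p)$ consist of the $(\mu,\nu)$ for which $(p,\mu,\nu,0)$ is in the limit. Each $\mathcal S(p)$ is nonempty, and $\mathcal S$ has a closed graph. By (1), for $(\mu,\nu)\in\mathcal S(p)$ and $(\mu',\nu')\in\mathcal S(p')$,
$$(p'-p)\cdot f(\mu',\nu)\le H(p')-H(p)\le(p'-p)\cdot f(\mu,\nu').\tag{9}$$

*Step 3: A chain rule at a generic contact point.* Make the maximum at $\zeta_1$ strict by adding a quadratic to $\varphi_0$. Let $E^\eta$ be the sup-convolution of $E$ over a small closed ball around $\zeta_1$, with $\eta$ small. By (V2), there is a set of positive measure near $\zeta_1$ on which $DE^\eta$ is close to $D\varphi_0(\zeta_1)$.

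Write $\mathbf p=D_wE^\eta$. For $O$ in a countable base of $\mathcal P(\mathbb K)^2$, define the measurable set
$$\mathcal Z_O=\{\zeta:\mathcal S(\mathbf p(\zeta))\cap O\ne\emptyset\}.$$
In the set of positive measure, choose an Alexandrov point $\zeta$ that is a density point of every $\mathcal Z_O$ containing it. Write $DE^\eta(\zeta)=(-a,p)$, where $a>0$, and $M=D^2_wE^\eta(\zeta)$. By (V2), the jet of $E^\eta$ at $\zeta$ is a superjet of $E$ at an interior point $\zeta_0$.

Let $\Pi$ be the orthogonal projection onto the range of $M$. We claim that there is a vector $c$ with
$$\Pi f(\mu,\nu)=c\qquad\text{for all }(\mu,\nu)\in\mathcal S(p).\tag{10}$$

Take $(\mu_i,\nu_i)\in\mathcal S(p)$ for $i=1,2$, a vector $\xi\in\mathbb R^d$, and $\eta'>0$. Choose basic neighborhoods $O_i$ of $(\mu_i,\nu_i)$ on which $f(\mu,\nu_i)$ and $f(\mu_i,\nu)$ are within $\eta'$ of $f(\mu_i,\nu_i)$.

The set $\mathcal Z_{O_1}\cap\mathcal Z_{O_2}$ has density one at $\zeta$. It therefore contains points $\zeta+\rho((0,\xi)+o(1))$ with $\rho\downarrow0$, and there $\mathbf p=p+\rho(M\xi+o(1))$. By (9), the quotient $(H(\mathbf p)-H(p))/\rho$ is within $\eta'|M\xi|+o(1)$ of both numbers $M\xi\cdot f(\mu_i,\nu_i)$. Since $\eta'$ is arbitrary, these numbers agree. This proves (10).

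*Step 4: Condition (a).* Realize the superjet by $\varphi\in C^2$ such that $E-\varphi$ has a strict global maximum $0$ at $\zeta_0$, and $\varphi=C+|w|^2$ outside a compact set. Pass to a subsequence attaining the relaxed limit at $\zeta_0$. Define
$$\varphi_j(t,w)=r_j^2\varphi(t/r_j^2,w/r_j),\qquad\Omega_j(t)=\max_w(E_j-\varphi_j)(t,w).$$
Let $t_j^*$ maximize $\Omega_j$, and let $\mathcal N_j=\{E_j-\varphi_j\ge\Omega_j(t_j^*)-r_j\}$. After rescaling, $\mathcal N_j$ shrinks to $\zeta_0$. All estimates in this step are uniform over $(\bar t,\bar w)\in\mathcal N_j$.

We have $\bar p:=D_w\varphi_j(\bar t,\bar w)=r_jp+o(r_j)$. If $\|G\|_\infty+|\xi|\le\sqrt{r_j}$ and $\rho\in[0,1]$, every exact saddle of
$$A_j+\bar p\cdot f_j+G+\rho\,\xi\cdot(\Pi f_j-c)$$
is an $o(1)$-saddle of $A_j/r_j+p\cdot f_j$. Limit points of such saddles lie in $\mathcal S(p)$. By (10), they satisfy $\Pi f_j(\mu,\nu)-c=o(1)$ uniformly.

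The value of this game is Lipschitz in $\rho$. Limits of optimal strategies are optimal, so (1) bounds its derivative by $o(1)|\xi|$. Hence (a) holds for $A_j+\bar p\cdot f_j$ with some $\gamma_j\to0$.

After enlarging $\gamma_j$, we also have, for all $t\ge0$ and $w$,
$$\varphi_j(\bar t+t,\bar w+w)\le\varphi_j(\bar t,\bar w)+\bar p\cdot w-at+\tfrac12w^\top Mw+\gamma_j(1+t^2+|w|^4).\tag{11}$$
This is Taylor's formula. Use continuity of $D^2\varphi$ when $t,|w|\le\sqrt{r_j}$, and its boundedness otherwise.

*Step 5: Conditions (b) and (c).* By (6) and boundedness of $\partial_\tau\varphi$, the function $\Omega_j(t)+C_1t$ is nondecreasing for some $C_1$. Interpolate it linearly. Choose $n_j\to\infty$ with $\gamma_jn_j^5\to0$ and $n_j=o(r_j)$. For $\sigma\in[0,1]$ and integers $k\ge0$, put
$$\Xi_j(\sigma)=\frac{\Omega_j(t_j^*+\sigma n_j)-\Omega_j(t_j^*)}{n_j}+C_1\sigma,\qquad I_{j,k}(\sigma)=\int_0^\sigma s_j(t_j^*+\tau n_j)^k\,d\tau .$$
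Each $\Xi_j$ is nondecreasing, with $0\le\Xi_j\le C_1\sigma$. We may assume $\Xi_j\to\Xi$ pointwise and $I_{j,k}\to I_k$ uniformly. Since $\int_0^1\Xi'\le C_1$, there is $\sigma_0\in(0,1)$ at which $\Xi$ and all $I_k$ are differentiable and $\Xi'(\sigma_0)\le C_1$.

Take intervals $[\sigma_0,\sigma_0+\eta_j]$ ending at continuity points of $\Xi$, with $\eta_j\to0$ sufficiently slowly. Round the corresponding times to the partition. We obtain windows $[\bar t_j,\bar t_j+\ell_j]$, with $\ell_j\to\infty$ and $\ell_j\le n_j$, such that
$$\Omega_j(\bar t_j+\ell_j)\le\Omega_j(\bar t_j)+o(\ell_j).\tag{12}$$
On these windows the integrals in (b) for $\chi(s)=s^k$ tend to $\sigma I_k'(\sigma_0)$. Polynomial approximation gives (b), with $\omega$ the weak limit of the distributions of $s_j$.

Let $\bar w_j$ attain $\Omega_j(\bar t_j)$. Then $(\bar t_j,\bar w_j)\in\mathcal N_j$, since $C_1n_j\le r_j$ for large $j$. Choose $\bar x_j$ attaining the supremum in $E_j(\bar t_j,\bar w_j)$ within $1$.

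Recenter $Y_j$ at $(\bar t_j,\bar x_j+\bar w_j)$ and $Z_j$ at $(\bar t_j,\bar x_j)$. Subtract $\bar p\cdot x$ from both, and normalize so that $Y_j(0,0)=Z_j(0,0)=\operatorname{val}A_j=0$. Since $M=\Pi M\Pi$, (11) and (12) give (c). This contradicts Lemma 4. ∎

## Appendix C. Proof of Theorem 2

*Step 1: One block.* The functions $\tilde V_k$ and $\underline V_k$ are $K$-Lipschitz with $K=Le^{\lambda T}$, and $0\le\tilde V_k-\underline V_k\le K^2\varepsilon/2$. Consider a block $[t_k,t_l]$ of duration $D$. Fix $x$ and let $x'$ attain $\underline V_k(x)$, so that $|x-x'|\le2K\varepsilon$.

Freeze $f,h$ at $(t_k,x)$. Measure time and space in units of $\bar\pi$, and cost in units of $\bar\pi^2/\varepsilon$. This gives a frozen model with $A=\varepsilon h/\bar\pi$ and $s_i=\delta_i/\bar\pi$. The inequality $\underline V_l(y)-\tilde V_l(y')\le|y-y'|^2/(2\varepsilon)$ becomes the hypothesis of Theorem 1. In the original units, its conclusion reads
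$$S^\circ_{k+1}\cdots S^\circ_l\underline V_l(x)\le\tilde S^\circ_{k+1}\cdots\tilde S^\circ_l\tilde V_l(x')+\frac{|x-x'|^2}{2\varepsilon}+\vartheta(R)\frac{\bar\pi}{\varepsilon}D.$$
Applying Lemma 2 to both sides yields
$$S_{k+1}\cdots S_l\underline V_l(x)\le\underline V_k(x)+CD\Big(\varepsilon+\vartheta(R)\frac{\bar\pi}\varepsilon+R\bar\pi\Big).\tag{13}$$

*Step 2: Summation.* At stage $i$, the strategy $\alpha^d$ guarantees the value of its matrix game against every grid action. The continuation function is $C$-Lipschitz, so an action off the grid adds at most $C\delta_i\Delta$. The two current actions are independent given the past.

We may therefore take conditional expectations, sum over the stages of each block, and then sum (13) over the blocks. Since $g\le\underline V_{|\pi|}+C\varepsilon$ and $\underline V_0\le\tilde V_0$,
$$J(\alpha^d,\beta)\le\tilde V_0(x_0)+\mathcal E\qquad\text{for all }\beta.$$
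The same argument with $\overline V$ and $(P,Q)=(\tilde S,S)$ gives $J(\alpha,\beta^d)\ge\tilde V_0(x_0)-\mathcal E$ for all $\alpha$. These two inequalities imply (i) and (ii). ∎

## Appendix D. Proof of Theorem 3

Write $\delta=\bar\pi$ and $a=(\Sigma_1)_{11}$.

*Case 1: $a\equiv0$.* Take $x_0=0$ and $g=\frac12\min\{|x_1|,2\}$. In the surrogate, uniform mixing by player 1 keeps both $x_1$ and the running cost at zero. Thus $\hat V(0)\le0$.

In the original game, a $\frac12$-Lipschitz function $\phi$ of $x_1$ satisfies
$$S_k\phi=\tfrac12\big[\phi(x_1+\delta)+\phi(x_1-\delta)\big]+\delta\operatorname{val}[u(v+p)],$$
where $p$ is its central difference quotient. The last value is zero because $|p|\le\frac12$. Hence $V^\pi(0)=\frac\delta2\mathbb E|\xi_1+\dots+\xi_{1/\delta}|\ge c\sqrt\delta$, where the $\xi_i$ are independent uniform signs.

*Case 2: $a(t^*,x^*,u_0,v_0)>0$ at some point.* Put $x_0=x^*-t^*(u_0,v_0)$ and $y=x_0+(u_0,v_0)$. Let $g$ be the truncation to $[-20,20]$ of
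$$-3u_0(x_1-y_1)+3v_0(x_2-y_2)+\tfrac12|x_1-y_1|.$$
Truncation does not affect the original game, and it changes surrogate costs by $O(\delta)$. Playing $u_0$ throughout gives $V^\pi(x_0)\le u_0v_0$.

In the surrogate, let player 2 play $v_0$. For any control of player 1 with mean action $\bar u_t$, put $D=\int_0^1(1-u_0\bar u_t)\,dt\ge0$. Then $X_1(1)-y_1=M-u_0D$, where $M$ is the martingale part. The cost is at least
$$u_0v_0+\mathbb ED+\tfrac12\mathbb E|M|-O(\delta).$$

This suffices when $\mathbb ED\ge\sqrt\delta$. Uniformly over the remaining controls, the path converges in probability to $x_0+t(u_0,v_0)$, and the time-averaged weight on $u_0$ tends to one. Therefore
$$\mathbb EM^2/\delta\to\int_0^1a\big(t,x_0+t(u_0,v_0),u_0,v_0\big)\,dt>0.$$
Since $\mathbb EM^4=O(\delta^2)$, Hölder's inequality gives $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}(\mathbb EM^4)^{-1/2}\ge c\sqrt\delta$. ∎

## Appendix E. Proof of Theorem 4

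*Step 1: The game.* Let $\delta=\bar\pi$, $n=\lceil10/\sqrt\delta\rceil$ and $\rho=1/n$. The actions are integers $|i|\le n$ and $-n-1\le j\le n$. Put $f_{ij}=1$ if $i\le j$, $f_{ij}=-1$ otherwise, and $h_{ij}=-i\rho f_{ij}$. Then
$$\operatorname{val}[h+pf]=H(p):=\min_{|i|\le n}|p-i\rho|.$$
Indeed, player 1 chooses the nearest $i\rho$, and player 2 chooses the threshold $j$ for which $f_{ij}(p-i\rho)=|p-i\rho|$ for all $i$.

Take $g(x)=\max_{|p|\le1}\{px-\delta p^2/(2\rho)\}$. With $g_\pm=g(x\pm\delta)$,
$$S_kg=\tfrac12(g_++g_-)+\delta H\Big(\frac{g_+-g_-}{2\delta}\Big).$$
On $\delta\mathbb Z$, the difference $S_kg-g$ equals $\rho\delta/2$ for $|x|\le n\delta$ and is zero elsewhere. Hence $V^\pi(0)\le\rho/2$.

*Step 2: A subsolution.* Here (2) reads
$$\mathcal H_\delta[W]=W_t+\tfrac\delta2(W_{tt}+W_{xx})+H(W_x+\delta W_{tx}).$$
Let $\kappa=1/(2-2e^{-1})\approx0.791$ and $a(q)=1/(2\kappa-2\operatorname{dist}(q,\mathbb Z))$. This periodic function has mean $1$ and is at least $0.63$.

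Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(p)=\frac\delta\rho a(p/\rho)$. Then $\Psi=\delta p^2/(2\rho)+O(\delta)$ on $[-1,1]$. For $t\le1$ set
$$W(t,x)=\max_{|p|\le1}\Big\{px-\Psi(p)+\tfrac34\rho(1-t)(1-p^2)\Big\}.$$
This function is convex and $C^1$, with $W(1,\cdot)\le g+C\delta$ and $W(0,0)\ge\frac34\rho$.

Where the maximizer is $p=\pm1$, we have $W_t=0$, and every upper test function has a positive semidefinite Hessian. The subsolution inequality holds there.

Elsewhere $W$ is $C^2$. With $\Upsilon=\Psi''(p)+\frac32\rho(1-t)$, we have $W_{xx}=1/\Upsilon$ and $W_{tx}=3\rho p/(2\Upsilon)$. Therefore
$$\mathcal H_\delta[W]\ge-\tfrac34\rho+\frac{\delta}{2\Upsilon}(1-3\rho)+\rho\operatorname{dist}(p/\rho,\mathbb Z).$$
For $t<0$ this is at least $-\rho$. For $0\le t<1$, the bound $\rho^2\le\delta/100$ gives $\Upsilon\le1.024\,\Psi''(p)$. When $\rho\le10^{-3}$, the right side is then at least $\rho(0.97\kappa-\frac34)>0$.

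It follows that $W-C\delta-2\rho\delta e^{-t/\delta}$ is a subsolution on $\{t<1\}$ lying below $g$ at $t=1$. Comparison gives $\tilde V_0(0)\ge\frac34\rho-C\delta$. Thus $\tilde V_0(0)-V^\pi(0)\ge c\sqrt\delta$.

*Step 3: Lipschitz normalization.* Place each player's actions in $[0,1]^m$ at mutual distances at least $2\sigma$, where $\sigma\le1$ and $\sigma\asymp n^{-1/m}$. Replace $f,h,g$ by $\sigma f$, $\sigma h$ and $\sigma g(\cdot/\sigma)$. Assumption 1 now holds with $L=1$, and both values at the origin are multiplied by $\sigma\asymp\delta^{1/(2m)}$. ∎
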